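# Coverage Bound: Synthetic Data Turns Empirical Risk Minimization into a Universal Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic examples are added to a training set to improve accuracy on real data. They are needed most on problems where minimizing the training error on the real data alone fails, and bounds based on uniform convergence do not reach these problems. This paper gives one weighted mixture of real and synthetic data on which *every* empirical risk minimizer succeeds, for *every* bounded problem that some algorithm can learn at a polynomial rate. The mixture does not depend on the loss or on the hypothesis space. The generator need not be accurate. It only has to cover the real distribution.

We also determine the exact value of such a generator. Suppose that it covers the real distribution within a factor $B$, apart from mass $u$, and is at total variation distance at most $\tau$. Over problems learnable at rate $\sqrt{v/n}$, the smallest excess risk that a problem-independent training distribution can guarantee is of order

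$$\min\big\{\tau,\ (B\tau v/n)^{1/3}+u\big\}.$$

Our construction attains it.

## 1 Introduction

Chang, Wang, Chou and Chang [1] asked how good synthetic data must be for a model trained on it to generalize to real data. Their G2R bound identifies two factors, the discrepancy between features and the inconsistency between labels, and charges each in full. The distance in that bound depends on the trained hypothesis, and they asked for one that does not. Their bound also leaves their first motivation unexplained. If all of a generator's error is passed on to the model, how can an inaccurate generator *improve* on the real data?

When uniform convergence holds, empirical risk minimization (ERM) already succeeds on the real data. Beyond binary classification, however, there are easy problems on which ERM fails. Examples arise in convex optimization [3, 4] and in classification with many labels [6]. The usual remedy is an algorithm or a regularizer designed for the problem. We show that synthetic data is a single remedy for all such problems.

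The contributions are as follows.

1. We prove that the rate at which a problem can be learned also bounds its *optimism*, the gap between the best true risk and the best training risk (Theorem 4.1).

2. We give a mixture, with geometrically graded weights on the real examples, for which a generalization bound holds for all hypotheses at once (Theorem 4.2). The bound has no VC dimension, Rademacher complexity or stability term. The generator enters through two quantities, neither of which depends on the trained hypothesis:

   (a) its failure to cover the real distribution, which is charged in full, and

   (b) its discrepancy from the real distribution, which is multiplied by a small mixing weight.

3. We deduce that ERM on this mixture learns at a polynomial rate exactly when some algorithm with access to such a generator does (Corollary 4.3).

4. We prove a matching lower bound against all problem-independent ways of forming a training distribution (Theorem 4.4).

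## 2 Related Works

### 2.1 Supervised Learning from Synthetic Data

Synthetic data is known to act as a regularizer in particular models. Catalytic priors [10] use it in generalized linear models, and [9] analyzes weighted ERM with surrogate data in several classical models. The bounds of [7, 8] cover stable training algorithms. The work of [11] shows that, when real and synthetic data are separable and the class is expressive, some classifier is nearly optimal on the synthetic data and fails on the real data.

The closest use of coverage that we know is in smoothed online learning. There, samples from a dominating distribution are fed to an ERM oracle for a class of finite VC or pseudo-dimension [12]. Our results make no capacity assumption.

### 2.2 Generalization Bound

Ben-David et al. [2] bound the risk of ERM on a weighted mixture of source and target data using uniform convergence. Shalev-Shwartz et al. [3] show that learnability implies neither uniform convergence nor the success of ERM. In convex Lipschitz problems, ERM can need a sample size linear in the dimension [4, 5], although gradient descent does not.

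The work of [3] also shows that every learnable problem has a stable approximate ERM, built from a learner for that problem. Its main converse lemma proves, by running the learner on a subsample, that optimism tends to zero. That argument loses a polynomial factor: rate $n^{-1/2}$ gives optimism $n^{-1/5}$. Theorem 4.1 starts from the same subsampling idea. It preserves the exponent and uses a weaker assumption.

Our discrepancy is a variant of that of [13]. Relaxing a distance so that bounded density ratios are free follows [14].

## 3 Supervised Learning from Real and Synthetic Data

This section fixes the notation, defines learnability, and describes the method.

### 3.1 Learning Problems

A *problem* consists of a domain $Z$ of examples, a hypothesis space $H$, and a loss $\ell:H\times Z\to[0,1]$. The domain is finite, and no bound depends on its size. We take the set of loss vectors to be closed, so that minima are attained.

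For a signed measure $\mu$ on $Z$, define the risk, the optimal risk and the excess risk by

$$R_\mu(h)=\sum_z\mu(z)\ell(h,z),\qquad F(\mu)=\min_{h\in H}R_\mu(h),\qquad \mathcal E_\mu(h)=R_\mu(h)-F(\mu).$$

The function $F$ is concave and positively homogeneous. We measure discrepancy by the seminorm

$$\|\mu\|_H=\max_{h,h'\in H}|R_\mu(h)-R_\mu(h')| .$$

It satisfies $|\mathcal E_\mu(h)-\mathcal E_{\mu'}(h)|\le\|\mu-\mu'\|_H$. For distributions, $\|P-Q\|_H\le2\,\mathrm{TV}(P,Q)$.

We write $|\mu|$ for the mass of $\mu\ge0$, and $\hat P_n$ for the empirical distribution of $n$ independent draws from $P$. The letter $C$ denotes absolute constants.

### 3.2 Generators and Learnability

The real distribution is $P$ and the generator's distribution is $Q$. The generator is independent of the real sample used below. For instance, it may be trained on a separate split. We say that $Q$ *covers $P$ within factor $B$* if $P\le BQ$ pointwise.

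**Definition 3.1.** *Let $v\ge1$ and $0<\alpha\le1/2$. A problem is $(v,\alpha)$-learnable if, for every $t\ge0$, some randomized algorithm has the following property. Given any distribution $Q$ and $t$ independent examples from any distribution $P\le2Q$, it outputs $h\in H$ with*

$$\mathbb E\,\mathcal E_P(h)\le\big(v/(t+1)\big)^\alpha .$$

The algorithm may ignore $Q$, so ordinary distribution-free learnability at this rate is sufficient. We use only the existence of the algorithm and never run it.

### 3.3 Detailed Method

The inputs are $n$ real examples, a generator $Q$, a coverage factor $B\ge1$ and a synthetic weight $c\in(0,1/2]$. Put $a=c/B$ and assume $an\ge2$.

Step 1. Let $L$ be the smallest integer with $4^L\ge1/a$.

Step 2. Form disjoint groups of real examples of sizes $s_g=\lfloor n2^{-g}\rfloor$, for $g=1,\dots,L$. Let $P_g$ be the empirical distribution of group $g$.

Step 3. Form the *graded mixture*

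$$M=cQ+\sum_{g=1}^Lm_gP_g,\qquad m_g=(1-c)\,\frac{3\cdot4^{g-1}}{4^L-1}. \tag{1}$$

Step 4. Train a hypothesis $h$ on $M$ with any algorithm.

We write $P_w=(1-c)^{-1}\sum_gm_gP_g$ for the weighted real sample. The lightest group has total weight about $a$, and each later group is four times as heavy as the one before.

## 4 Bounds for Supervised Learning from Real and Synthetic Data

We first explain why the domain adaptation argument is insufficient. We then bound the optimism, state the coverage bound, and show that it is optimal.

### 4.1 Over-Estimation by the Domain Adaptation Bound

Since $M-P=(1-c)(P_w-P)+c(Q-P)$, the argument of [2] gives

$$\mathcal E_P(h)\le\mathcal E_M(h)+(1-c)\|P_w-P\|_H+c\|Q-P\|_H. \tag{2}$$

If uniform convergence fails and the generator is inaccurate, both norms are of constant order. No choice of $c$ then makes Eq. (2) small.

### 4.2 Optimism

Define the *optimism* of a problem by

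$$b(n)=\sup_P\big[F(P)-\mathbb EF(\hat P_n)\big].$$

It compares two optimal values. It can be small even when the hypothesis that attains $F(\hat P_n)$ has a very large true risk.

**Theorem 4.1.** *Every $(v,\alpha)$-learnable problem satisfies $b(n)\le\frac{32}{\alpha}(v/n)^\alpha$ for all $n\ge1$.*

The proof is in Supplementary Materials S1.1.

### 4.3 Coverage Bound

Generated examples can often be distinguished perfectly from real ones [1], so pointwise coverage may fail. It suffices to have coverage as seen by the losses.

**Definition 4.1.** *The coverage defect of $Q$ at factor $B$ is*

$$u_B(P,Q)=\min\big\{\|BQ-P-\nu\|_H:\ \nu\ge0,\ |\nu|\le B\big\}.$$

Taking $\nu=(BQ-P)_+$ and $\nu=(B-1)Q$ in turn gives

$$u_B(P,Q)\le\min\Big\{\sum_z\big(P(z)-BQ(z)\big)_+,\ \|Q-P\|_H\Big\}. \tag{3}$$

**Theorem 4.2.** *Suppose that $b(t)\le Kt^{-\alpha}$ for all $t\ge1$, where $K\ge1$ and $0<\alpha\le1/2$. Let $P$ and $Q$ be arbitrary, and let $M$ be the graded mixture. With probability at least $1-\delta$, every $h\in H$ satisfies*

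$$\mathcal E_P(h)\le C\left[\frac{\mathcal E_M(h)}a+\frac Ka\Big(\frac an\Big)^\alpha+\sqrt{\frac{\ln(2/\delta)}{an}}+u_B(P,Q)\right]+c\,\|Q-P\|_H. \tag{4}$$

By Theorem 4.1, for a $(v,1/2)$-learnable problem every minimizer of $R_M$ therefore satisfies

$$\mathcal E_P(h)\le C\sqrt{\frac{B\,\big(v+\ln(2/\delta)\big)}{cn}}+C\,u_B(P,Q)+c\,\|Q-P\|_H. \tag{5}$$

The first term is the learning rate of the problem at sample size $cn/B$.

The proof, in S1.2, rests on the following idea. Under coverage, the synthetic part of $M$ contains a copy of $P$ with weight $a$. Move this weight onto the lightest real group. The mean of the mixture does not change, so small optimism implies that the optimal value hardly drops. A near-minimizer therefore cannot do much better on that group than on $P$. The same argument compares each group with the next heavier one. The graded weights make the errors of these comparisons a geometric series.

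The two theorems together give a characterization.

**Corollary 4.3.** *For any family of problems, the following are equivalent. In each statement the constants and the exponent are uniform over the family.*

*(i) The problems are $(v,\alpha)$-learnable for some $v$ and $\alpha$.*

*(ii) Their optimism is $O(n^{-\alpha})$ for some $\alpha>0$.*

*(iii) For some sequence of weights $c_n$ and some $\alpha>0$, whenever $P\le2Q$, the worst minimizer on the graded mixture with $B=2$ has expected excess risk $O(n^{-\alpha})$.*

*Proof.* Theorem 4.1 shows that (i) implies (ii). Given (ii), we may assume $\alpha\le1/2$. Take $c_n=\frac12n^{-\alpha/(2-\alpha)}$ and integrate the tail in Eq. (4). This gives expected excess risk $O(n^{-\alpha/(2-\alpha)})$, which is (iii). Finally, (iii) supplies an algorithm for (i). □

### 4.4 Optimality

A *training rule* is any randomized map from the real sample and $Q$ to a distribution $M$ on $Z$. It may reweight, relabel, discard or invent examples. It knows the numerical parameters below, but it does not know the problem.

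Let

$$\mathcal R^*=\sup_{Z,Q}\ \inf_{\text{rule}}\ \sup_{P,\,(H,\ell)}\ \mathbb E\max_{h\in\arg\min R_M}\mathcal E_P(h).$$

The inner supremum is over $(v,1/2)$-learnable problems and over distributions $P$ with

$$\mathrm{TV}(P,Q)\le\tau,\qquad \sum_z\big(P(z)-BQ(z)\big)_+\le u .$$

**Theorem 4.4.** *For all $n\ge1$, $v\ge1$, $B\ge2$ and $0\le u\le\tau\le1$, up to absolute constant factors,*

$$\mathcal R^*\asymp\min\Big\{\tau,\ \Big(\frac{B\tau v}n\Big)^{1/3}+u\Big\}. \tag{6}$$

*The upper bound is attained by the graded mixture or by $M=Q$. The lower bound holds even for the best minimizer, and even for problems that are learnable without a generator.*

The proof is in S1.3. The lower bound combines two small problems. One penalizes a rule that puts too little weight outside the real sample, and the other penalizes a rule that puts too much.

### 4.5 Problems Known in Advance

The exponent $1/3$ and the need for coverage are the price of serving all problems and all minimizers. Both disappear when a finite list of training pipelines is known beforehand. We record this for comparison. It is an application of the minimax technique of calibration and defensive forecasting [15, 16, 17].

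**Proposition 4.5.** *Fix $k$ problems on $Z$. For problem $j$, let $A_j$ be any randomized map from distributions to hypotheses, and let $h_j$ be a reference hypothesis. There is a procedure that turns $n$ real examples into a random distribution $Q$ such that, for every $P$ and every $j$,*

$$\mathbb E\,R_P(A_j(Q))\le R_P(h_j)+\mathbb E\,\mathcal E_Q(A_j(Q))+C\sqrt{\ln(2k)/n},$$

*where risks are measured in problem $j$.*

The reference $h_j$ may be the output of an optimal learner on a separate real sample. The proof is in S1.4.

## 5 Evaluation on Examples

This section identifies the factors in the bound and evaluates them in three settings.

### 5.1 Factors Influencing the Generalization Gap

Feature discrepancy and label inconsistency, the two factors of [1], both contribute to $\|Q-P\|_H$. Eq. (5) shows that the direction of an error matters. Unrealistic or mislabeled examples are discounted by $c$, and their effect vanishes as $n$ grows. Real examples that the generator misses are charged in full. By Theorem 4.4, no problem-independent rule avoids this charge.

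### 5.2 Three Settings

**Convex optimization.** Let $H$ be the unit ball of $\mathbb R^d$, and let the loss be convex and 1-Lipschitz in $h$. Stochastic gradient descent shows that the problem is $(2,1/2)$-learnable, whereas ERM can need $\Omega(d)$ real examples [4].

Suppose that $P\le BQ$, and use $m$ synthetic examples $\hat Q_m$ as the generator. Taking $\nu=BQ-P$ and applying the standard chaining bound gives

$$\mathbb E\,u_B(P,\hat Q_m)\le B\,\mathbb E\|\hat Q_m-Q\|_H\le CB\sqrt{d/m}.$$

With $c$ proportional to $\varepsilon$, every ERM has expected excess risk at most $\varepsilon$ given

$$n=O(B/\varepsilon^3)\ \text{real examples and}\ m=O(B^2d/\varepsilon^2)\ \text{synthetic examples}.$$

The entire dependence on the dimension moves to the synthetic data. This holds even if $\hat Q_m$ and $P$ have disjoint supports.

**Random labels.** Attach uniformly random labels to unlabeled real features. With $q$ possible labels, this generator covers $P$ within factor $q$, although its labels carry no information. It makes every ERM succeed on every learnable problem in the sense of Definition 3.1.

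**Accurate generators.** Let $\rho^2=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. Then $\mathrm{TV}(P,Q)\le\rho$. The inequality $x^2-2\le2(x-1)^2$ shows that the uncovered mass at $B=2$ is at most $2\rho^2$. Eq. (6) gives excess risk

$$O\big(\rho^2+(\rho v/n)^{1/3}\big).$$

The corresponding guarantee for synthetic data alone is $O(\rho)$. Enough real data thus squares the generator's error, even when ERM on that real data alone fails.

### 5.3 Discussion

For problems with fast uniform convergence, such as binary classification with small VC dimension, ERM on real data is already optimal in the minimax sense, and our bound adds nothing. The factor $B$ can be large for a poor generator of high-dimensional data, and Theorem 4.4 shows that this cost is unavoidable. The results are statistical. They take the training error $\mathcal E_M(h)$ as given and do not bound the computation needed to make it small.

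## 6 Conclusion

Synthetic data that covers the real distribution makes empirical risk minimization succeed whenever learning at a polynomial rate is possible. One weighting scheme serves all losses and hypothesis spaces. For problems with square-root learning rates, it is optimal in the sample size, the coverage factor, the uncovered mass and the generator's error. Two questions remain open: whether the generator can be trained on the same examples that enter the mixture, and what the optimal exponent is when $\alpha\ne1/2$.

## S1 Supplementary Materials

### S1.1 Proof of Theorem 4.1

*Every $(v,\alpha)$-learnable problem satisfies $b(n)\le\frac{32}{\alpha}(v/n)^\alpha$.*

*Proof.* Fix $P$ and put $b_P(n)=F(P)-\mathbb EF(\hat P_n)$. Concavity gives $b_P(n)\ge0$. Also $b_P(n)\le\mathbb E\|\hat P_n-P\|_1\le\sqrt{|Z|/n}$. Since $\alpha\le1/2$, the number

$$\Lambda=\sup_{n\ge1}n^\alpha b_P(n)$$

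is finite. We bound $\Lambda$ in terms of itself.

Fix $n$, and let $\theta=\alpha^2/16$ and $t=\lfloor\theta n\rfloor$. Draw $z_1,\dots,z_{2n}$ independently from $P$. For an index set $J$, write $\hat P_J$ for the empirical distribution of $(z_i)_{i\in J}$.

Independently of these points, choose a uniformly random $J\subset[2n]$ of size $n$. Draw $t$ indices from $J$ uniformly with replacement. Let $I$ be the set of distinct indices drawn, and let $j=|I|$.

Give the learner the $t$ drawn examples and the generator $\hat P_{[2n]}$, and call its output $h$. Since $\hat P_J\le2\hat P_{[2n]}$ and $t+1\ge\theta n$, Definition 3.1 yields

$$\mathbb E\,R_{\hat P_J}(h)\le F(P)-b_P(n)+\Big(\frac v{\theta n}\Big)^\alpha. \tag{S1}$$

Now condition on the $2n$ points, the drawn indices and the learner's randomness. This fixes $h$. The set $J\setminus I$ is then a uniform subset of $I^c=[2n]\setminus I$ of size $n-j$. Hence

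$$\begin{aligned}
\mathbb E\,R_{\hat P_J}(h)&=\mathbb E\Big[\tfrac jnR_{\hat P_I}(h)+\big(1-\tfrac jn\big)R_{\hat P_{I^c}}(h)\Big]\\
&\ge\mathbb E\Big[\tfrac jnF(\hat P_I)+\big(1-\tfrac jn\big)F(\hat P_{I^c})\Big]\\
&=F(P)-\mathbb E\Big[\tfrac jn\,b_P(j)+\big(1-\tfrac jn\big)b_P(2n-j)\Big].
\end{aligned} \tag{S2}$$

The last line uses the independence of $I$ from the points. The first term in each bracket is zero when $j=0$.

Put $x=j/n\le\theta$. The last bracket is at most

$$\Lambda n^{-\alpha}\big[x^{1-\alpha}+(1-x)(2-x)^{-\alpha}\big].$$

We have $x^{1-\alpha}\le\sqrt\theta=\alpha/4$. Since $(1-x/2)^\alpha\ge1-x$, we also have $(1-x)(2-x)^{-\alpha}\le2^{-\alpha}\le1-\alpha/2$. Combining Eqs. (S1) and (S2) gives

$$n^\alpha b_P(n)\le(v/\theta)^\alpha+(1-\alpha/4)\Lambda .$$

Take the supremum over $n$ and rearrange. As $\theta^{-\alpha}=(4/\alpha)^{2\alpha}\le8$, we obtain $\Lambda\le32v^\alpha/\alpha$. □

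### S1.2 Proof of Theorem 4.2

#### S1.2.1 Optimism of one group

The optimism caused by one group of examples is controlled by the weight of a single example in it.

**Lemma S1.** *Assume the optimism bound of Theorem 4.2. Let $\mu\ge0$ be a fixed measure and let $m>0$, with $|\mu|+m\le3/2$. For every $s\ge1$,*

$$F(\mu+mP)-\mathbb EF(\mu+m\hat P_s)\le3K(m/s)^\alpha .$$

*Proof.* Put $W=|\mu|+m$, $D=(\mu+mP)/W$ and $t=\lfloor Ws/m\rfloor$. Then $t\ge Ws/(2m)$.

We couple the $s$ given examples with a sample of size $t$ from $D$. Draw $N\sim\mathrm{Bin}(t,m/W)$, and take:

- $t-N$ fresh examples from $\mu/|\mu|$;
- a uniformly random subset of $\min(N,s)$ of the given examples;
- $(N-s)_+$ fresh examples from $P$.

Their empirical distribution has the law of $\hat D_t$. Conditionally on the given examples,

$$\mathbb E[W\hat D_t\mid\hat P_s]=\mu+(m-\zeta)\hat P_s+\zeta P,\qquad \zeta=\frac Wt\,\mathbb E(N-s)_+ .$$

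Since $\mathbb EN\le s$, we have $\mathbb E(N-s)_+\le\frac12\sqrt{\mathrm{Var}\,N}\le\sqrt t/4$. Thus $\zeta\le W/(4\sqrt t)$.

By Jensen's inequality and the boundedness of the loss,

$$W\,\mathbb EF(\hat D_t)\le\mathbb EF(\mu+m\hat P_s)+\zeta .$$

The left side is at least $F(\mu+mP)-WKt^{-\alpha}$. The quantity in the lemma is therefore at most

$$\tfrac54WKt^{-\alpha}\le\tfrac54W^{1-\alpha}K(2m/s)^\alpha\le3K(m/s)^\alpha. \qquad\square$$

#### S1.2.2 Comparing consecutive groups

Put $P_0=P$ and $m_0=a$. Since $1/a\le4^L<4/a$, Eq. (1) gives $a/4\le m_1\le4a$. Also $2^L\le2/a\le n$. Hence, for $1\le g\le L$,

$$m_g\le4m_{g-1},\qquad m_{g-1}\ge4^{g-3}a,\qquad s_g\ge n2^{-g-1}\ge2^{L-g}\,an/4. \tag{S3}$$

Let $\nu$ attain $u_B=u_B(P,Q)$, and define

$$M'=a\nu+\sum_{g=0}^Lm_gP_g .$$

The measure $\nu$ does not depend on the real sample. We have $|M'|\le1+a\le3/2$ and $\|M-M'\|_H=au_B$.

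Let $M_g=M'+m_{g-1}(P_g-P_{g-1})$. This is the measure obtained by moving the weight of group $g-1$ onto group $g$. Put $G_g=F(M')-F(M_g)$. Every $h\in H$ satisfies

$$\begin{aligned}
m_{g-1}\big(R_{P_{g-1}}(h)-R_{P_g}(h)\big)&=R_{M'}(h)-R_{M_g}(h)\\
&\le\mathcal E_{M'}(h)+G_g\\
&\le\mathcal E_M(h)+au_B+G_g .
\end{aligned} \tag{S4}$$

The random variable $G_g$ does not depend on $h$, so no union bound over $H$ will be needed.

*Mean of $G_g$.* Condition on all real groups other than $g-1$ and $g$. Write $M'=\mu+m_{g-1}P_{g-1}+m_gP_g$, and put $m=m_{g-1}+m_g\le5m_{g-1}$. Then $\mu$ is fixed and $M_g=\mu+mP_g$.

By Jensen's inequality, the conditional mean of $F(M')$ is at most $F(\mu+mP)$. By Lemma S1, the conditional mean of $G_g$ is at most $3K(5m_{g-1}/s_g)^\alpha$.

*Deviation of $G_g$.* Changing one example of group $g$ changes $G_g$ by at most $(m_g+m)/s_g\le9m_{g-1}/s_g$. When $g\ge2$, changing one example of group $g-1$ changes it by at most $m_{g-1}/s_{g-1}$. The squares of these bounds, summed over the examples, total at most $82m_{g-1}^2/s_g$.

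Apply McDiarmid's inequality conditionally, with failure probability $\delta_g=\delta\,2^{g-L-2}$. With probability at least $1-\delta/2$, for all $g$,

$$\frac{G_g}{m_{g-1}}\le\Delta_g:=7K\,m_{g-1}^{\alpha-1}s_g^{-\alpha}+\sqrt{\frac{41\ln(1/\delta_g)}{s_g}}. \tag{S5}$$

#### S1.2.3 Summing the comparisons

By Eq. (S3) and $\alpha\le1/2$,

$$m_{g-1}^{\alpha-1}s_g^{-\alpha}\le C\,2^{-g/2}a^{\alpha-1}n^{-\alpha},\qquad \frac{\ln(1/\delta_g)}{s_g}\le\frac{4(L-g+2)}{2^{L-g}}\cdot\frac{\ln(2/\delta)}{an}.$$

Moreover $\sum_g1/m_{g-1}\le C/a$. Therefore

$$\Gamma(h):=\sum_{g=1}^L\Big(\frac{\mathcal E_M(h)+au_B}{m_{g-1}}+\Delta_g\Big)$$

is at most a constant times the bracket in Eq. (4).

Divide Eq. (S4) by $m_{g-1}$, use Eq. (S5), and sum over $g\le j$. This gives $R_P(h)-R_{P_j}(h)\le\Gamma(h)$ for every $j$. Averaging over $j$ with the weights of $P_w$ yields

$$R_P(h)-R_{P_w}(h)\le\Gamma(h)\quad\text{for all }h\in H. \tag{S6}$$

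Let $h^*$ minimize $R_P$. The squares of the example weights in $P_w$ sum to at most $1/s_L\le4/(an)$. By Hoeffding's inequality, with probability at least $1-\delta/2$,

$$R_{P_w}(h^*)-R_P(h^*)\le\sqrt{2\ln(2/\delta)/(an)}. \tag{S7}$$

Finally, $P=M+(1-c)(P-P_w)+c(P-Q)$. Integrate $\ell(h,\cdot)-\ell(h^*,\cdot)$ against both sides and apply Eqs. (S6) and (S7):

$$\mathcal E_P(h)\le\mathcal E_M(h)+\Gamma(h)+\sqrt{2\ln(2/\delta)/(an)}+c\|Q-P\|_H .$$

This proves Eq. (4). □

### S1.3 Proof of Theorem 4.4

The case $\tau=0$ is trivial, so assume $\tau>0$.

#### S1.3.1 Upper bound

Put $c=(Bv/(n\tau^2))^{1/3}$. Then

$$c\tau=\sqrt{Bv/(cn)}=(B\tau v/n)^{1/3}.$$

If $c>1/2$, use $M=Q$. Every minimizer has excess risk at most $2\tau$, and the right side of Eq. (6) is at least $\tau/2$.

If $c\le1/2$, then $cn/B=v/(c\tau)^2\ge4$, so the graded mixture is defined. Eq. (3) and the integrated form of Eq. (5) bound the expected excess risk by $C(c\tau+u)$. Since $c\tau+u\le3\tau/2$, the upper bound follows.

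#### S1.3.2 A family of hard instances

The construction has an integer parameter $q$ and real parameters satisfying

$$1/q\le p\le1/2,\qquad 0\le\beta\le1/4,\qquad 0<\gamma\le\varepsilon\le p/4 .$$

Put $\lambda=4\varepsilon/p\le1$, $s=\lfloor4pn\rfloor$ and $N=4n^2$. We require $\gamma\lambda s\le v$.

*Distributions.* Let $Q$ be uniform on $Z=[N]\times[q]\times\{\pm1\}$. Choose independent uniformly random functions $\kappa:[N]\to[q]$ and $\sigma:[N]\times[q]\to\{\pm1\}$. Under $P$, an example $(x,y,e)$ is drawn as follows:

- $x$ is uniform;
- $y=\kappa(x)$ with probability $p$, and otherwise $y$ is uniform on the other $q-1$ values;
- $e=\sigma(x,y)$ with probability $(1+\beta)/2$.

Then

$$P\le pq(1+\beta)\,Q,\qquad \mathrm{TV}(P,Q)\le p+\beta/2. \tag{S8}$$

*Problem.* A hypothesis is a pair $(i,T)$. Here $i\in\{0,1\}$, and $T$ is either a symbol $\bot$ or a subset of $[N]$ of size at most $s$. Define

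$$\ell_1(i,z)=i\,\big(\beta-\varepsilon-e\,\sigma(x,y)\big),\qquad
\ell_2(T,z)=\begin{cases}\gamma,&T=\bot,\\ \lambda\,\mathbb I[y=\kappa(x),\ x\notin T],&T\ne\bot.\end{cases}$$

The loss is $\xi(2+\ell_1+\ell_2)$, where $\xi\le1/5$ is an absolute constant fixed below. It takes values in $[0,1]$. The two components are optimized separately, and their excess risks add.

Under $P$, the choice $i=0$ has excess $\ell_1$-risk $\varepsilon$. Every $T\ne\bot$ has $\ell_2$-risk at least $\lambda p(1-s/N)\ge2\varepsilon\ge\gamma+\varepsilon$. Hence every hypothesis other than $(1,\bot)$ has excess risk at least $\xi\varepsilon$.

#### S1.3.3 The instances are learnable

The learner knows the problem and does not use a generator. Choosing between two candidates by their empirical risks on $t$ fresh examples has expected excess risk $O(t^{-1/2})$. This handles $\ell_1$.

For $\ell_2$, use $2t$ examples. If $s=0$, there are only two candidates. If $t<\lambda s/\gamma$, output $\bot$, whose excess risk is at most $\gamma\le\sqrt{\gamma\lambda s/t}$. Otherwise put $\eta=\sqrt{\lambda s/(\gamma t)}\le1$, and run online mirror descent on

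$$\mathcal W=\Big\{w\in[0,1]^N:\ \sum_x(1-w_x)\le s\Big\}.$$

The vertices of $\mathcal W$ are the indicators of the complements of the allowed sets $T$. Each $w\in\mathcal W$ thus represents a random allowed set.

Start at the all-ones vector. On an example with $y=\kappa(x)$, multiply $w_x$ by $\exp(-\eta)$. Then project onto $\mathcal W$ in the Bregman divergence

$$\mathsf D(w^*,w)=\sum_x\big(w^*_x\ln(w^*_x/w_x)-w^*_x+w_x\big).$$

For any vertex $w^*$, this divergence is initially at most $s$. The multiplication decreases it by exactly $(1-\exp(-\eta))w_x-\eta w^*_x$, and the projection does not increase it.

Let $R^*$ be the least $\ell_2$-risk of a set $T\ne\bot$. Sum over $t$ examples and use $\eta/(1-\exp(-\eta))\le1+\eta$. The average iterate has expected risk at most

$$(1+\eta)\Big(R^*+\frac{\lambda s}{\eta t}\Big).$$

If $R^*\le\gamma$, this is at most $R^*+3\sqrt{\gamma\lambda s/t}$. If $R^*>\gamma$, then $\bot$ is optimal. Choose between the average iterate and $\bot$ on the other $t$ examples.

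Since $\gamma\lambda s\le v$, the total expected excess risk is $O(\xi\sqrt{v/t})$. For a small enough absolute constant $\xi$, the problem is $(v,1/2)$-learnable.

#### S1.3.4 Every training rule fails

With probability at least $7/8$, the coordinates $x_1,\dots,x_n$ of the real sample are distinct. Condition on such a sample and on the rule's randomness, which fixes $M$. Call a pair $(x,y)$ *seen* if it equals some $(x_j,y_j)$.

The likelihood factorizes, so the values of $\kappa$ and $\sigma$ remain mutually independent. Their conditional laws satisfy the following.

- For a seen pair, $\Pr[\kappa(x)=y]=p$ and $|\mathbb E\,\sigma(x,y)|=\beta$.
- For an unseen pair, $\Pr[\kappa(x)=y]\le1/q$ and $\mathbb E\,\sigma(x,y)=0$.

Let $\omega$ be the mass that $M$ puts on unseen pairs.

*Case 1: $\lambda\omega/q\le\gamma/4$.* Let $T=\{x_j:\ y_j=\kappa(x_j)\}$. By Markov's inequality, $|T|\le s$ with probability at least $3/4$.

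The loss $\ell_2(T,\cdot)$ vanishes on seen pairs, so its $M$-risk has mean at most $\lambda\omega/q\le\gamma/4$. This risk is below $\gamma$ with probability at least $3/4$. With probability at least $1/2$, therefore, no minimizer uses $\bot$.

*Case 2: $\beta\omega>2\varepsilon$.* Put $V=\sum_zM(z)\,e\,\sigma(x,y)$. Then $\mathbb EV\le\beta(1-\omega)<\beta-2\varepsilon$.

The variable $Y=V-\mathbb EV$ is a sum of independent centered terms. Each nonzero term has kurtosis at most $(1+3\beta^2)/(1-\beta^2)\le3$, so $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hölder's inequality and the Cauchy–Schwarz inequality give

$$\sqrt{\mathbb EY^2/3}\le\mathbb E|Y|=2\,\mathbb E(-Y)_+\le2\sqrt{\mathbb EY^2\,\Pr[Y\le0]} .$$

Thus $\Pr[Y\le0]\ge1/12$, which also holds if $Y$ is identically zero. When $Y\le0$, the $\ell_1$-risk of $i=1$ under $M$ is $\beta-\varepsilon-V>0$. Every minimizer then uses $i=0$.

Suppose the parameters ensure that one of the two cases always applies. Averaging over $(\kappa,\sigma)$ then shows that, for some instance, even the best minimizer has expected excess risk at least $\frac7{96}\xi\varepsilon$. We make two such choices.

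*The cube-root term.* Take

$$q=\lceil B/\tau\rceil,\quad p=\frac B{2q},\quad\beta=\frac\tau4,\quad
\varepsilon=\frac1{128}\min\Big\{\tau,\Big(\frac{B\tau v}n\Big)^{1/3}\Big\},\quad\gamma=\frac{256\,\varepsilon^2}{B\tau}.$$

Then $p\ge1/q$, $\tau/4\le p\le\tau/2$ and $\gamma\le\varepsilon\le p/4$. Also $\gamma\lambda s\le4096\,\varepsilon^3n/(B\tau)\le v$. Eq. (S8) gives $P\le BQ$ and $\mathrm{TV}(P,Q)\le\tau$. Case 1 applies if $\omega\le8\varepsilon/\tau$, and Case 2 applies otherwise.

*The uncovered mass.* If $u>0$, take

$$p=u/2,\quad\beta=0,\quad\varepsilon=p/4,\quad\gamma=\min\{\varepsilon,1/(2n)\},\quad q=\lceil4/\gamma\rceil .$$

Then $p\ge1/q$, $\lambda=1$ and $\gamma\lambda s\le1$. The total variation distance, and hence the uncovered mass, is at most $p\le u\le\tau$. Case 1 always applies.

The larger of the two resulting lower bounds is at least a constant times the right side of Eq. (6). □

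### S1.4 Proof of Proposition 4.5

Write $\ell_j$ for the loss of problem $j$. For a distribution $Q$, define

$$\phi_{j,Q}(z)=\mathbb E\,\ell_j(A_j(Q),z)-\ell_j(h_j,z),\qquad \psi_{j,Q}(z)=\phi_{j,Q}(z)-\sum_{z'}Q(z')\phi_{j,Q}(z').$$

Process the real examples $z_1,\dots,z_n$ in order, keeping exponential weights $w_t$ on the $k$ problems.

Before $z_t$ is read, consider the game in which we choose $Q$, an opponent chooses $z$, and we pay $\sum_jw_{t,j}\psi_{j,Q}(z)$. Against any mixed strategy of the opponent, choosing $Q$ equal to that strategy gives expected payment zero. The opponent has finitely many actions and the payments are bounded. By the minimax theorem, there is a finitely supported law $\pi_t$ with

$$\sum_jw_{t,j}\,\mathbb E_{Q\sim\pi_t}\psi_{j,Q}(z)\le1/n\quad\text{for every }z .$$

Update the weights with the gains $\mathbb E_{Q\sim\pi_t}\psi_{j,Q}(z_t)\in[-2,2]$. The standard regret bound for exponential weights gives, for every $j$,

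$$\sum_{t=1}^n\mathbb E_{Q\sim\pi_t}\psi_{j,Q}(z_t)\le1+C\sqrt{n\ln k}.$$

Output $Q\sim\pi_t$ for a uniformly random $t$. Since $z_t$ is independent of $\pi_t$, taking expectations gives

$$\mathbb E\big[R_P(A_j(Q))-R_P(h_j)\big]\le\mathbb E\big[R_Q(A_j(Q))-R_Q(h_j)\big]+C\sqrt{\ln(2k)/n}.$$

The first term on the right is at most $\mathbb E\,\mathcal E_Q(A_j(Q))$. □
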